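\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\gG}{\mathcal G}
\newcommand{\gC}{\mathcal C}
\newcommand{\gH}{\mathcal H}
\newcommand{\gK}{\mathcal K}
\newcommand{\gS}{\mathcal S}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\cider}{\textsf{CIDER}}
\newcommand{\beer}{\textsf{BEER}}

\title{CIDER: Optimal Rates for Decentralized Nonconvex Optimization with Communication Compression under Random Client Placement}
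\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized nonconvex optimization is known to need $DN$ communication rounds on networks such as the ring, where $D$ is the diameter and $N=L\Delta/\epsilon^2$ is the iteration count of gradient descent. The proofs let an adversary decide which client sits at which node. This paper determines the complexity when the $n$ clients hold arbitrary smooth functions but are placed at random, once. Up to logarithmic factors, the optimal number of rounds with $\alpha$-contractive compression on a $k$-dimensional grid is
\[
\frac1\alpha\Big(D+N+DN\min\{1,N/n\}^{\frac{k+1}{2k}}\Big).
\]
A corresponding formula holds on every network with uniform volume growth, including all vertex-transitive graphs. The upper bound is attained by a new algorithm, \cider, which beats the $DN$ barrier by a polynomial factor without any similarity assumption. The lower bound applies to randomized algorithms with no span restriction. It rests on one set of functions that is hard on all graphs and under all placements simultaneously, because the iterates are forced to record which clients produced them. In particular, once $N\ge n$, no placement on such a network saves more than logarithmic factors, even if it is chosen after seeing the data.
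\end{abstract}

\noindent\textbf{Keywords:} decentralized nonconvex optimization, communication compression, client placement, lower bounds.

\section{Introduction}

In decentralized learning, $n$ clients train one model by exchanging messages along the edges of a network. Their task is
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},
\end{equation}
where $f_i$ is smooth, possibly nonconvex, and available only to client $i$. Communication is expensive for two reasons: messages must be compressed, and they travel one edge per round.

The algorithm \beer{} of \citet{beer} handles both under arbitrary data heterogeneity. It finds a point with $\norm{\nabla f}\le\epsilon$ in $O(1/(\alpha\rho^3\epsilon^2))$ rounds, where $\alpha$ is the compression parameter and $\rho$ is the spectral gap. Its authors asked for lower bounds and for a better dependence on $\rho$. They also reported nearly the same performance on networks with very different spectral gaps.

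The known lower bounds say little about this observation. They split a hard function in two and put the halves at opposite ends of the network. If the same clients are seated at random, the halves become neighbors and the instance no longer feels the diameter. These bounds thus combine two different difficulties, heterogeneous \emph{data} and an adversarial \emph{placement}. We separate them and ask:
\begin{center}
\emph{How much does the network cost when the data are arbitrary but the placement is not adversarial?}
\end{center}
A random neighborhood is a good sample of the clients at any fixed point $x$. But the placement is drawn only once, and the iterates soon depend on it. The answer is governed by how fast a nonconvex function can exploit that dependence.

\subsection{Our contributions}

Let $N=L\Delta/\epsilon^2$, where $L$ is the smoothness constant and $\Delta$ is the initial gap. Let $D$ be the diameter, and let $r^+(v)$ be the radius at which every ball holds $v$ nodes. Define
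\begin{equation}\label{eq:Q}
Q:=D+\kappa N+pN\,r^+(pn),\qquad
\kappa:=\sup_{1\le v\le n}\frac{r^+(v)}{\sqrt v},\qquad
p:=\min\Big\{1,\sqrt{N/n}\Big\}.
\end{equation}
\begin{enumerate}
\item We propose \cider, which uses $\widetilde O(Q/\alpha)$ rounds on every connected graph under a random placement (Theorem~\ref{thm:upper}). On a ring with $N=\sqrt n$ and no compression this is $\widetilde O(n)$, whereas an adversarial placement requires $\Omega(n^{3/2})$.
\item We prove lower bounds in which one set of functions is hard for all graphs and all placements (Theorem~\ref{thm:lower}). They also cover graphs and placements designed with full knowledge of the data.
\item The bounds match whenever balls around different nodes grow at comparable rates. The minimax complexity is then $\widetilde\Theta(Q/\alpha)$ (Theorem~\ref{thm:tight}).
\end{enumerate}
Table~\ref{tab} compares these results with earlier ones.

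\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
\bf Result & \bf Communication rounds & \bf Placement\\ \hline
\beer{} \citep{beer} & $O(N/(\alpha\rho^3))$ & any\\ \hline
Uncompressed \citep{sunhong,ludesa} & $\widetilde\Theta(N/\sqrt\rho)$ & worst case\\ \hline
Central server \citep{huang} & $\widetilde\Theta(N/\alpha)$ & ---\\ \hline
This paper, ring ($1/\sqrt\rho\asymp n$) & $\widetilde\Theta\big((n+N\min\{N,n\})/\alpha\big)$ & random\\ \hline
This paper, uniform growth & $\widetilde\Theta(Q/\alpha)$ & random\\ \hline
\end{tabular}
\caption{Rounds needed to reach $\norm{\nabla f}\le\epsilon$ with exact local gradients. Initialization terms in earlier bounds are omitted. The second row is a worst case over graphs with spectral gap $\rho$.}\label{tab}
\end{table}

\subsection{Related works}

\paragraph{Decentralized optimization with compression}
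\beer{} removed the bounded gradient assumption of \textsf{CHOCO-SGD} \citep{choco}. Later methods improved the treatment of stochastic gradients \citep{motef,cedef}, and \citet{yang} accelerated compressed gossip. These guarantees hold for every placement, so they cannot beat the worst-placement lower bounds.

\paragraph{Lower bounds}
Splitting a chain function between distant machines goes back to \citet{arjevani} and \citet{scaman}. Nonconvex versions are due to \citet{sunhong}, \citet{ludesa} and \citet{yuan}. \citet{huang} treat contractive compression with a server, and \citet{tyurin} treats bandwidth constraints for zero-respecting methods. None of these results determines the cost of distance under a random or optimized placement.

\paragraph{Topology and placement}
\citet{neglia} explain insensitivity to topology in convex problems through randomly partitioned data, and \citet{takezawa} refine the topology dependence of decentralized SGD. \citet{lebars} design topologies from the data, and \citet{palmieri} show that placement changes the learning dynamics on a fixed graph. These works study particular methods. Our question concerns the best possible one.

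\paragraph{Techniques}
Our estimator is the nested variance reduction of \citet{snvrg}, with normalized steps as in \citet{spider}. Repeated compression of a residual is taken from \citet{huang}. The lower bound uses the chain and random rotation method of \citet{carmon}. Identifying a sample from an algorithm's answers is the fingerprinting idea of \citet{hardt} and \citet{steinke}, and iterates that memorize a sample appear in \citet{schliserman}. A square-root tradeoff like our ``price'' underlies the finite-sum lower bound of \citet{peng}. We also use the cut-matching game \citep{krv}, its entropy potential \citep{kkov}, and AND--OR amplification \citep{valiant}. The new ingredients are the coupling that lays i.i.d.\ samples out on a fixed network, the two-phase game that matches it, and the smooth functions that enforce this game.

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$ and $(a)_+=\max\{a,0\}$. The uniform average is $\avg$, and $P_V$ is the orthogonal projection onto $V$. Absolute constants $c,C>0$ may change from line to line. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(nN)$ only.

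\section{Problem Setup}

\subsection{Decentralized optimization}

The network is a connected undirected graph $\gG$ on $n\ge2$ nodes. A \emph{placement} is a bijection $\pi$ from clients to nodes, and it stays fixed during the run.

\begin{definition}[Volume growth]
For a node $w$ and a real $v>0$, let $r_w(v)$ be the least integer $r\ge1$ such that at least $\min\{v,n\}$ nodes lie within distance $r$ of $w$. Put $r^+(v)=\max_w r_w(v)$ and $r^-(v)=\min_w r_w(v)$. The graph has \emph{$\Gamma$-uniform growth} if $r^+(v)\le\Gamma r^-(v)$ for all $v$.
\end{definition}

Vertex-transitive graphs have $\Gamma=1$. Stars and grids of fixed dimension have $\Gamma=O(1)$. Every graph has $\Gamma\le D$, which covers expanders up to a logarithm.

An algorithm knows $\gG$ and the problem parameters, and it may use shared randomness. Between rounds, each node performs arbitrary computation and queries values and gradients of its own function. The number of queries per round may be any finite number that does not depend on $d$. In a round, each node chooses a vector and broadcasts its compression to its neighbors. At the end, a designated node outputs $\hat x$, and the run \emph{succeeds} if $\norm{\nabla f(\hat x)}\le\epsilon$.

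\subsection{Compression operators}

\begin{definition}[Compression operator]\label{def:comp}
An $\alpha$-compression operator, with $\alpha\in(0,1]$, is a random map $\gC$ such that $\E\norm{\gC(y)-y}^2\le(1-\alpha)\norm y^2$ for all $y\in\R^d$.
\end{definition}

The sender sees its own compressed message. Different rounds use independent randomness, while nodes in the same round may share it. Our lower bounds use the \emph{erasure operator}: one coin per round makes $\gC$ the identity with probability $\alpha$, and zero otherwise.

\subsection{Assumptions on functions}

\begin{assumption}[Smoothness]\label{ass}
Each $\nabla f_i$ is $L$-Lipschitz, $f(0)-\inf f\le\Delta$, and $N=L\Delta/\epsilon^2\ge2$.
\end{assumption}

Nothing is assumed about the similarity of the $f_i$ or the size of their gradients. Let $T^\star$ be the least number of rounds in which some algorithm succeeds with probability at least $2/3$ under a uniformly random placement. The algorithm must do so for every dimension, all functions satisfying Assumption~\ref{ass}, and every $\alpha$-compression operator.

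\section{Proposed Algorithm}

\cider{} (Algorithm~\ref{alg}) simulates a method that samples clients independently and uniformly. It arranges for the frequently needed samples to be close to a \emph{token} that carries the iterate.

Let $K=2^J$ be the least power of two with $K\ge10N$, and let $b=\lceil128J^2\ln(20K)\rceil$. Let $M=2^\ell$ be the largest power of two such that
\begin{equation}\label{eq:M}
1\le M\le K/2\qquad\text{and}\qquad 8bKM^2\le n,
\end{equation}
with $M=1$ if there is none. The \emph{level} $j(t)$ of a step $t\in\{1,\dots,K-1\}$ is the largest $j$ such that $2^j$ divides $t$. The step is \emph{local} if $j(t)<\ell$.

\paragraph{Draw the samples}
Step $t$ has $b4^{j(t)}$ \emph{slots}, and all slots are ordered by time. Each slot draws an independent uniform \emph{ticket} from $[n]$, using the shared randomness. A slot of a local step is \emph{dropped} if its ticket has already appeared in a slot of a local step. No other slot is dropped.

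\paragraph{Assign the tickets to nodes}
Lemma~\ref{lem:pools} constructs a \emph{hub} $o$ and, for the local steps, disjoint \emph{pools} $Y_t$ of $b4^{j(t)}$ nearby nodes. If $M=1$, there are no pools and $o$ is arbitrary. Distinct tickets are assigned to distinct nodes as follows. A ticket that occurs in a local step goes to the pool of the first such step. The other tickets are sorted by the lowest level at which they occur, and each in turn takes the free node closest to $o$. A slot \emph{samples} the client placed at the node of its ticket.

\paragraph{Transmit exactly}
Iterates and gradients are rounded to two fixed cubic lattices. We write $[\cdot]$ for the rounding of gradients, chosen to have error at most $\epsilon/(16(J+1))$. Lattice vectors are sent exactly by repeated compression (Appendix~\ref{app:comp}). This matters because even a tiny compression error depends on the route, and hence carries information about the placement.

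\begin{algorithm}[h]
\caption{\cider: Coupled I.i.d.\ sampling for DEcentRalized optimization}\label{alg}
\begin{algorithmic}[1]
\STATE Set $x_0=0$ and $\eta=\epsilon/(2L)$. Collect $g_0=\frac1n\sum_i[\nabla f_i(0)]$ at the hub, where the token starts.
\FOR{$t=0,\dots,K-1$}
\IF{$t\ge1$}
\STATE Put $j=j(t)$ and $t'=t-2^j$. Move the token into $Y_t$ if $t$ is local, and to $o$ otherwise.
\STATE $g_t=g_{t'}+\frac1{b4^j}\sum_i[\nabla f_i(x_t)-\nabla f_i(x_{t'})]$, where $i$ runs over the clients sampled by the undropped slots of step $t$, with multiplicity.
\ENDIF
\STATE If $\norm{g_t}\le3\epsilon/4$, fix $\hat x=x_t$ and keep all later iterates equal to it.
\STATE Otherwise set $x_{t+1}=x_t-d_t$, for a lattice vector $d_t$ determined by $g_t$ with $\norm{d_t}\le\eta$ and $\norm{d_t-\eta g_t/\norm{g_t}}\le\eta/100$.
\ENDFOR
\STATE Broadcast $\hat x$, or $0$ if it was never fixed.
\end{algorithmic}
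\end{algorithm}

\section{Convergence Guarantees}

\subsection{Convergence under random placement}

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumption~\ref{ass} hold and let the placement be uniformly random. On every connected graph and for every $\alpha$-compression operator, \cider{} ends after $O(\alpha^{-1}Q\log^6(nN))$ rounds. With probability at least $4/5$, all nodes then hold the same $\hat x$, and $\norm{\nabla f(\hat x)}\le\epsilon$.
\end{theorem}

\subsection{Matching lower bounds}

\begin{theorem}[One instance for all placements]\label{thm:lower}
Let $n\ge512$, use the erasure operator, and fix an algorithm, which may be told the placement. In each case below there are a dimension $d$ and functions satisfying Assumption~\ref{ass} with the following property. On every connected graph with $n$ nodes and under every placement, the algorithm succeeds within $T$ rounds with probability at most $1/5$.
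\begin{enumerate}
\item[(a)] $q\le n/128$ is a power of two, $N\ge C\sqrt q\log n$, and $T=\dfrac{c\,N\,r^-(q)}{\alpha\sqrt q\,\log n}$.
\item[(b)] $N\ge Cn^{1/3}\log^2n$ and $T=\dfrac{c\,pN}{\alpha\log^4n}\;r^-\Big(\dfrac{pn}{C\log n}\Big)$.
\end{enumerate}
\end{theorem}

The proof allows the output to be any function of the final states of all nodes. It therefore also covers guarantees stated for the average iterate.

\begin{theorem}[Minimax complexity]\label{thm:tight}
If $n\ge512$ and $\gG$ has $\Gamma$-uniform growth, then
\[
\frac{c\,Q}{\alpha\,\Gamma\log^5n}\ \le\ T^\star\ \le\ \frac{C\,Q\log^6(nN)}{\alpha}.
\]
\end{theorem}

Consider a grid or torus of fixed dimension $k$ with equal sides. Then $r^\pm(v)\asymp v^{1/k}$ for $1\le v\le n$, and $D\asymp1/\sqrt\rho$ for the usual mixing matrices. For $k\ge2$ we have $\kappa=O(1)$. For $k=1$ we have $\kappa N\asymp\sqrt nN\le n+N\min\{N,n\}$. Hence, for every fixed $k$,
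\[
T^\star=\widetilde\Theta\Big(\frac1\alpha\Big(N+\frac1{\sqrt\rho}+\frac N{\sqrt\rho}\min\Big\{1,\frac Nn\Big\}^{\frac{k+1}{2k}}\Big)\Big).
\]
There are three regimes. For short horizons the network costs only the additive term $D$. This lasts until $N=\sqrt n$ on the ring and until $N=n^{3/7}$ on the two-dimensional grid. Next comes a regime in which the cost grows faster than $1/\epsilon^2$; on the ring it grows like $1/\epsilon^4$. Finally, for $N\ge n$, the cost is $\widetilde\Theta(N/(\alpha\sqrt\rho))$, and Theorem~\ref{thm:lower}(b) shows that no placement avoids it.

\subsection{Proof sketch}

For the upper bound, the random placement makes the sampled clients exactly i.i.d.\ uniform, however the tickets are assigned. Tracking the gradient over $M$ steps takes about $M^2$ samples, so the local steps use about $NM$ clients. A fraction $NM/n$ of their slots is dropped, and the estimator tolerates a fraction $1/M$. This gives $M\approx1/p$. Every $M$ steps, the token must then cross a region that holds $NM\approx pn$ nodes. These crossings cost $pN\,r^+(pn)$.

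The lower bound forces the same behavior through a game. At each stage, the algorithm must name $q$ clients from an allowed set that depends on its earlier replies. We first demand disjoint groups of size about $1/p^2$, which together cover about $pn$ clients. Either these groups are spread out, which is slow, or they are compact. In the second case a cut-matching strategy forces long trips between them, without knowing where they are.

To enforce the game by smooth functions, each client's gradient reveals a common direction plus a private one. The common parts add up, so the global gradient is large. The algorithm cannot remove the private parts. Over $O(\log n)$ layers they are amplified into orthogonal coordinates that record who contributed, and those coordinates select the next allowed set. A monotonicity property excludes stationary points at mixtures of different histories.

\section{Conclusion}

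We determined, up to logarithmic factors, the round complexity of compressed decentralized nonconvex optimization under random placement on networks with uniform growth. Randomness gives polynomial savings when the clients far outnumber the iterations, and no placement helps beyond that point.

The results are theoretical and have some limits. The hard functions have very large dimension, and the factor $1/\alpha$ is a worst case over compression operators. \cider{} uses routing and knowledge of the graph. It remains open whether a gossip method attains the same rate, and what the exact answer is in low dimension or on graphs with very uneven growth.

\appendix

\section{Exact Transmission with Compression Operators}\label{app:comp}

To send a vector $y$, a node starts from $\hat y=0$ and repeats $\hat y\leftarrow\hat y+\gC(y-\hat y)$. Its neighbors can track $\hat y$. After $k$ rounds, $\E\norm{y-\hat y}^2\le(1-\alpha)^k\norm y^2$.

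\begin{lemma}\label{lem:send}
A vector of a fixed lattice can be broadcast exactly in $\lceil\alpha^{-1}\ln(4/\delta)\rceil$ rounds, with failure probability at most $\delta$.
\end{lemma}
\begin{proof}
Enumerate the lattice, and encode its $a$-th point as $y=4^ae_1$. By Markov's inequality, $\norm{y-\hat y}<\norm y/2$ with probability at least $1-\delta$. In that case $\norm{\hat y}$ determines $a$.
\end{proof}

This encoding uses real arithmetic only to make the bound independent of $d$ and of the initial gradients. One can instead send the lattice vector itself and round $\hat y$. Then one factor $\log(nN)$ in Theorem~\ref{thm:upper} becomes $\log(nNd(1+\max_i\norm{\nabla f_i(0)}/\epsilon))$. For $\mathrm{top}_k$, sending the vector itself is exact after $\lceil d/k\rceil$ rounds.

\section{Proof of Main Theorems}

\subsection{Technical preparation}

\begin{proposition}[{\citealp[Theorem 3.5]{pinelis}}]\label{prop:pinelis}
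Let $\xi_1,\dots,\xi_m$ be martingale differences in a Euclidean space with $\norm{\xi_i}\le a$. Then $\Pr(\norm{\sum_i\xi_i}\ge s)\le2\exp(-s^2/(2ma^2))$.
\end{proposition}

\begin{lemma}\label{lem:growth}
(i) For every integer $k\ge1$, $r^+(kv)\le3k\,r^+(v)$. (ii) For $1\le v\le n$, the nodes can be partitioned into at most $n/v$ cells of diameter at most $4r^+(v)$.
\end{lemma}
\begin{proof}
Let $r=r^+(v)$. (i) Suppose that the ball of radius $3kr$ around $w$ is not the whole graph. A shortest path from $w$ to a node outside it contains $k$ nodes spaced $3r$ apart, starting at $w$. Their balls of radius $r$ are disjoint and lie in the large ball.

(ii) Take a maximal set of centers at pairwise distance greater than $2r$. Their balls of radius $r$ are disjoint, so there are at most $n/v$ centers. Assign each node to a center within distance $2r$.
\end{proof}

\begin{lemma}[Pools]\label{lem:pools}
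Let $M\ge2$ and $\gamma=16\kappa\sqrt{2Jb}$. There are a node $o$ and disjoint sets $Y_t$ of $b4^{j(t)}$ nodes, one for each local step, such that:
\begin{enumerate}
\item[(i)] $Y_t$ has diameter at most $\gamma2^{j(t)}$, and for even $t$ the set $Y_{t-1}\cup Y_t\cup Y_{t+1}$ has diameter at most $\gamma2^{j(t)+1}$;
\item[(ii)] all pools lie within distance $4r^+(n/M)+\gamma M$ of $o$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $j=0,\dots,\ell$ we build disjoint \emph{$j$-clusters} of $b4^j$ nodes, each with an anchor node. At level $j$ we use the cells of Lemma~\ref{lem:growth}(ii) for $v_j=2Jb4^j\le n$. For $j=0$, split each cell into sets of $b$ nodes and discard the remainder. For $j\ge1$, take the $(j-1)$-clusters anchored in one cell and join them in fours, again discarding the remainder. A new cluster inherits one of the four anchors.

Each level discards at most $b4^jn/v_j=n/(2J)$ nodes. Since $\ell+1\le J$, there are at least $n/(2bM^2)$ clusters of level $\ell$. Every node of a $j$-cluster is within $4\sum_{i\le j}r^+(v_i)\le\gamma2^j/2$ of its anchor.

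Now apply Lemma~\ref{lem:growth}(ii) with $v=n/M$. Some cell contains the anchors of at least $n/(2bM^3)\ge K/M$ clusters of level $\ell$. Choose $o$ in that cell.

The local steps form $K/M$ intervals of $2^\ell-1$ steps. Give each interval one of these clusters, and continue recursively. When a $(j+1)$-cluster is given an interval of $2^{j+1}-1$ steps, the middle step has level $j$. One subcluster becomes its pool, and two others receive the two halves of the interval. Both claims follow from the diameter bounds.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Until Step 4, assume that all transmissions are exact.

\paragraph{Step 1: the samples are i.i.d.}
Extend the assignment of tickets to a bijection $\phi$ from $[n]$ to the nodes. It depends on the tickets but not on $\pi$. Conditionally on the tickets, $\pi^{-1}\circ\phi$ is therefore a uniform permutation of $[n]$. Applying an independent permutation to i.i.d.\ uniform tickets gives i.i.d.\ uniform clients.

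Two slots sample the same client exactly when their tickets agree. Thus the dropping decisions, the iterates and the estimates are all functions of the clients sampled so far.

\paragraph{Step 2: the estimates are accurate.}
At a step of level $j$ we have $\norm{x_t-x_{t'}}\le2^j\eta$, so each unrounded gradient difference has norm at most $2^j\epsilon/2$. Count a dropped slot as zero, and subtract from each slot its conditional mean given the earlier sampled clients. The results are martingale differences of norm at most $2^j\epsilon$. By Proposition~\ref{prop:pinelis}, their average over the step exceeds $\epsilon/(8J)$ in norm with probability at most $2e^{-b/(128J^2)}\le1/(10K)$. With probability at least $9/10$, this happens at no step.

For a nonlocal step, each conditional mean equals $\nabla f(x_t)-\nabla f(x_{t'})$. If there are local steps, then by \eqref{eq:M} the total number of their slots is
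\[
\sum_{j<\ell}\frac K{2^{j+1}}\,b4^j\le\frac{KbM}2\le\frac n{16M}.
\]
Dropping therefore changes a conditional mean at level $j<\ell$ by at most $2^j\epsilon/(32M)$.

Unrolling the recursion for $g_t$ uses $g_0$ and at most one step of each level. Adding the sampling, dropping and rounding errors gives
\[
\norm{g_t-\nabla f(x_t)}\le\frac\epsilon8+\frac\epsilon{32}+\frac\epsilon{16}<\frac\epsilon4\qquad\text{for all }t.
\]

\paragraph{Step 3: descent.}
Whenever the iterate moves, $\norm{g_t}>3\epsilon/4$, and smoothness gives
\[
f(x_{t+1})-f(x_t)\le-\Big(0.99\cdot\frac34-\frac14\Big)\epsilon\eta+\frac{L\eta^2}2\le-\frac{\epsilon^2}{9L}.
\]
There are thus at most $9N<K$ moves. Hence $\hat x$ is fixed at some step, and $\norm{\nabla f(\hat x)}\le\epsilon$.

\paragraph{Step 4: counting rounds.}
In one \emph{hop}, each node may broadcast one lattice vector. A step whose sampled nodes lie within distance $r$ of the token takes $O(r)$ hops on a breadth-first tree. The token carries $O(J)$ lattice vectors, namely the stored iterates and the sums that make up $g_t$.

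Put $\sigma=\gamma+r^+(n/M)/M$, with $\gamma$ as in Lemma~\ref{lem:pools}. We claim that a step of level $j$ involves only distances $O(2^j\sigma)$. This is trivial if $M=1$, because then $\sigma\ge D$. Let $M\ge2$. For a local step the claim is Lemma~\ref{lem:pools}(i). For $j\ge\ell$, at most $Kb2^j\le(2^j/M)(n/M)$ tickets occur at levels up to $j$. So each ticket of the step is either in a pool, where Lemma~\ref{lem:pools}(ii) applies, or within distance
\[
r^+(Kb2^j)\le3(2^j/M)\,r^+(n/M)
\]
of $o$. This proves the claim. Charge each move of the token to the even one of its two steps. By Lemma~\ref{lem:pools} the same bound covers it, except for the first move, whose length is at most $D$.

Since $\sum_t2^{j(t)}\le KJ$, the number of hops is $O(JD+KJ^2\sigma)$. If $M=K/2$, then $Kr^+(n/M)/M\le2D$. Otherwise $32bKM^2>n$, so $1/M=O(\sqrt b\,p)$. Lemma~\ref{lem:growth}(i) then gives $r^+(n/M)/M=O(b\,p\,r^+(pn))$. As $b=O(J^3)$, there are $O(J^5Q)$ hops in both cases.

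The number of transmissions is polynomial in $nN$. Apply Lemma~\ref{lem:send} with $1/\delta$ polynomial in $nN$, so that all of them are exact with probability at least $9/10$. \qed

\subsection{A game on the clients}

A \emph{rule} is a deterministic procedure that, given earlier replies $S_1,\dots,S_t$, announces a set $A\subseteq[n]$ and a power of two $q\ge1$ with $|A|\ge64q$. The next reply $S_{t+1}$ may be any subset of $A$ of size $q$. The \emph{price} of the stage is $n\sqrt q/|A|$.

Given a graph and a placement, $\dist(i,j)$ denotes the distance between the nodes of clients $i$ and $j$. The \emph{length} of a play $S_1,\dots,S_\tau$ is
\[
\max\Big\{\sum_{t<\tau}\dist(j_t,j_{t+1}):\ j_t\in S_t\text{ for all }t\Big\}.
\]
Let $\mathrm{len}(\gG,\pi)$ be the least length of a play with $\tau$ stages. The following reduction is proved in Sections~\ref{sec:hard} and~\ref{sec:reduction}.

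\begin{proposition}\label{prop:embed}
Suppose that all prices of a rule are at most $\Pi$, and that $N\ge C\Pi\tau\log n$. Use the erasure operator. For every algorithm there are functions satisfying Assumption~\ref{ass} such that, for all $(\gG,\pi)$ with $\mathrm{len}(\gG,\pi)>0$, the algorithm succeeds within $\mathrm{len}(\gG,\pi)/(10\alpha)$ rounds with probability at most $1/5$.
\end{proposition}

\begin{lemma}\label{lem:game}
Let $M\ge1$ be a power of two with $P:=\lfloor n/(2M^3)\rfloor\ge256$. There is a rule with prices at most $16M$ such that, for all $\tau\ge34P\ln P$ and all $(\gG,\pi)$,
\[
\mathrm{len}(\gG,\pi)\ge\frac{c\,\tau}{\log^2n}\;r^-\Big(\frac n{16M}\Big).
\]
\end{lemma}
\begin{proof}
The rule repeats a cycle of two phases.

\emph{Phase 1.} For $P$ stages, ask for $M^2$ clients that have not been named in this cycle. At least $n/2\ge64M^2$ clients are allowed, so the price is at most $2M$. Call the disjoint replies $Z_1,\dots,Z_P$.

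\emph{Phase 2.} For each $a\in[P]$, keep a distribution $\mu_a$ on $[P]$, initially the point mass at $a$. Two indices are \emph{apart} if their distributions have total variation distance greater than $1/4$. One index $a$ is \emph{current}, initially $P$.

If fewer than $P/2$ indices are apart from $a$, the cycle ends. Otherwise, ask for one client from $\bigcup_{a'}Z_{a'}$. Here $a'$ ranges over the indices that are apart from $a$ and have been selected fewer than $128\ln P$ times in this phase. A reply in $Z_{a'}$ selects $a'$. Both $\mu_a$ and $\mu_{a'}$ are then replaced by their average $\bar\mu$, and $a'$ becomes current.

By Pinsker's inequality, such a move raises the sum of the entropies of all the distributions by
\[
\mathrm{KL}(\mu_a\|\bar\mu)+\mathrm{KL}(\mu_{a'}\|\bar\mu)\ge1/16.
\]
That sum never exceeds $P\ln P$, so there are at most $16P\ln P$ moves. At most $P/8$ indices are therefore excluded for overuse, and at least $P/4$ are allowed. Thus $|A|\ge PM^2/4\ge\max\{64,n/(16M)\}$, and the price is at most $16M$. A cycle has at most $17P\ln P$ stages.

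\emph{Length of a cycle.} Fix $(\gG,\pi)$ and let $r=r^-(PM^2/4)$. Let $\delta_a$ be the diameter of $Z_a$, and let $\bar d(a,e)$ be the average of $\dist$ over $Z_a\times Z_e$. This average satisfies the triangle inequality. Consider
\[
W=\sum_{a,e}\mu_a(e)\,\bar d(a,e).
\]
Initially $W\le\sum_a\delta_a$, and a move from $a$ to $a'$ raises $W$ by at most $\bar d(a,a')$.

At the end of the cycle, a set $I$ of more than $P/2$ indices have distributions within $1/4$ of one distribution $\mu$. Let $\theta(a,e)\in[0,1]$ be the fraction of pairs in $Z_a\times Z_e$ at distance at least $r$. Fewer than $PM^2/4$ clients are at distance less than $r$ from any given client. Hence $\sum_{a\in I}\theta(a,e)\ge|I|/2$ for every $e$, and
\[
W\ge r\sum_{a\in I}\sum_e\mu_a(e)\theta(a,e)
\ge r\sum_{a\in I}\Big(\sum_e\mu(e)\theta(a,e)-\frac14\Big)\ge\frac{Pr}8.
\]

Now choose a path through the play. In Phase 1, always move to the farthest client of the next set. In every cycle but the first, this gains a length $X_1\ge\frac12\sum_a\delta_a$. Let $X_2$ be the length gained in Phase 2. A move from $j\in Z_a$ to $j'\in Z_{a'}$ satisfies $\bar d(a,a')\le\delta_a+\dist(j,j')+\delta_{a'}$, and each index takes part in $O(\log P)$ moves. Therefore
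\[
Pr/8\le W\le X_2+CX_1\log P.
\]
Each complete cycle after the first thus contributes at least $cPr/\log n$. There are at least $c\tau/(P\log n)$ such cycles, and $r\ge r^-(n/(16M))$.
\end{proof}

\subsection{The hard functions}\label{sec:hard}

Fix a rule with prices at most $\Pi$, and put $\lambda=1/(16\Pi)$.

\paragraph{The space}
We build a finite tree of \emph{states} of depth $\tau$. A state $\omega$ of depth $t$ carries a play with $t$ stages and a real coordinate $s_\omega$, its \emph{amplitude}. The root $\varnothing$ carries the empty play.

Let $\omega$ have depth less than $\tau$, and let $(A,q)$ be the rule's announcement. Choose $m=64q$ disjoint \emph{groups} in $A$, each of size $k=\lfloor|A|/m\rfloor\ge|A|/(2m)$. A \emph{share} is a pair $(\omega,j)$ with $j$ in one of these groups. The state owns $O(\log n)$ \emph{layers}, each consisting of \emph{blocks} of coordinates. Every coordinate has a \emph{label}, which is a set of shares. The label of $s_\varnothing$ is empty.
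\begin{itemize}
\item \emph{Copy layers} $i=0,\dots,H$, where $H=\lceil\log_2n\rceil+1$. Each group has one block, with one coordinate for each member $j$, labeled $\{(\omega,j)\}$. The inner product on the block is
\[
\ip xy_i=\sum_jx_jy_j+a_i\Big(\sum_jx_j\Big)\Big(\sum_jy_j\Big),\qquad a_i=2^{-i}\ (i<H),\quad a_H=0.
\]
Since $a_{H-1}\le1/n$, we have $\frac12\norm x_{i-1}^2\le\norm x_i^2\le\norm x_{i-1}^2$ for $1\le i\le H$.
\item \emph{Merge layers}, $\ell_\omega=\log_2(2q)$ in number. There is one block for each ordered quadruple of blocks $X_1,\dots,X_4$ of the previous layer, with repetitions allowed. It is the Euclidean space $(X_1\otimes X_2)\oplus(X_3\otimes X_4)$. The label of a product coordinate is the union of the labels of its two factors.
\item \emph{The final layer} has a Euclidean copy, with the same labels, of each \emph{good} block of the last merge layer. A block is good if each of its labels involves at least $q$ clients.
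\end{itemize}

At least half of the blocks of the last merge layer are good. Indeed, a random block is a $4$-ary tree with independent uniform groups at its leaves. A coordinate chooses one of two pairs at each of $2q-1$ gates, and so reaches $2q$ leaves. For fixed choices, these leaves show fewer than $q$ distinct groups with probability at most $\binom{2q}q(2q/m)^q\le8^{-q}$. A union bound over the $2^{2q-1}$ choices proves the claim.

The inner product of a layer is the \emph{average} of the inner products of its blocks. Each coordinate of the final layer defines a child of $\omega$ with the same label. The child's amplitude is that coordinate divided by the square root of the number of final blocks. Its play extends the play of $\omega$ by a fixed set of $q$ clients from the label.

Let $\gH$ be the orthogonal sum of the root coordinate and all layers. The amplitudes are orthonormal coordinates of $\gH$. Any two coordinatewise nonnegative vectors have a nonnegative inner product. Define
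\[
\gK=\{u\ge0:\ s_\varnothing\le1,\ \text{and }\norm{u_\beta}\le s_\omega\text{ for every block $\beta$ of every state }\omega\}.
\]
This set is compact and convex, with nonempty interior. On $\gK$, the squared amplitudes at each depth sum to at most $1$.

\paragraph{The functions}
For a block $\beta$ of $\omega$, define its \emph{target}
\[
\Phi_\beta(u)=\begin{cases}
s_\omega\mathbf 1/k&\text{in layer }0,\\
u_{\beta^-}&\text{in the other copy layers and in the final layer},\\
\big((u_{\beta_1}\otimes u_{\beta_2})\oplus(u_{\beta_3}\otimes u_{\beta_4})\big)/s_\omega&\text{in a merge layer}.
\end{cases}
\]
Here $\beta^-$ and $\beta_1,\dots,\beta_4$ are the predecessors of $\beta$, and the target is $0$ if $s_\omega=0$. On $\gK$, let
\[
R(u)=s_\varnothing+\sum_{\omega}\Big(\ell_\omega s_\omega^2+\sum_{\text{layers of $\omega$ except }0}\ \avg_\beta\ip{u_\beta}{\Phi_\beta(u)}\Big),
\]
where $\omega$ ranges over the states of depth less than $\tau$.

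The function $\ip y{x\otimes x'}/s$ has a Hessian of norm $O(1)$ on the region $\norm y,\norm x,\norm{x'}\le s$, $s>0$. Each predecessor of a random merge block is uniform in its layer, and averaging over good blocks costs at most a factor of $2$. Hence $\norm{\nabla^2R}=O(\max_\omega\ell_\omega)$ in the interior of $\gK$. Since $\sqrt q\le\Pi$, we have $\lambda\ell_\omega\le1$. So $\lambda\nabla R$ extends to a $C_0$-Lipschitz map on $\gK$, for an absolute constant $C_0$. The summand of a state $\omega$ has zero gradient wherever $s_\omega=0$.

Put $\Lambda=2C_0+2$ and
\[
E(z)=\min_{u\in\gK}\Big\{\frac\Lambda2\norm{z-u}^2-\lambda R(u)\Big\}.
\]
The objective is strongly convex. Its minimizer $u(z)$ is the fixed point of the $\frac12$-contraction
\begin{equation}\label{eq:fix}
u\mapsto\mathrm{Proj}_{\gK}\big(z+\lambda\nabla R(u)/\Lambda\big).
\end{equation}
Thus $u(\cdot)$ is $2$-Lipschitz, and $\nabla E(z)=\Lambda(z-u(z))$ is $3\Lambda$-Lipschitz.

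Let $\beta(\omega,j)$ be the layer-$0$ block of $\omega$ that contains client $j$, and let $e_j$ be the coordinate vector of $j$ in that block. Define a self-adjoint operator $B_j$ and a function $h_j$ by
\[
\tfrac12\ip z{B_jz}=\sum_{\omega:\ (\omega,j)\text{ is a share}}\frac{\lambda n}{mk}\,s_\omega(z)\,\ip{z_{\beta(\omega,j)}}{e_j}_0,
\qquad h_j(z)=E(z)-\tfrac12\ip z{B_jz},
\]
where $m$ and $k$ are those of $\omega$. The summands act on mutually orthogonal subspaces. The functional $z\mapsto\ip{z_{\beta(\omega,j)}}{e_j}_0$ has norm $\sqrt{2m}$, and $n/(k\sqrt m)\le16n\sqrt q/|A|\le1/\lambda$. Hence $\norm{B_j}\le\sqrt2$, and every $h_j$ is $L_0$-smooth for an absolute constant $L_0$.

Let $h=\avg_jh_j$ and $B=\avg_jB_j$. Then
\[
\tfrac12\ip z{Bz}=\lambda\sum_\omega\ \avg_{\beta\text{ in layer }0}\ip{z_\beta}{s_\omega(z)\mathbf1/k}_0 .
\]
Since $1\le\norm{\mathbf 1/k}_0^2\le2$, we have $\norm B\le\sqrt2\lambda$. Also, $B$ maps nonnegative vectors to nonnegative vectors. Finally, $h(0)\le0$, and $h(z)\ge-\lambda R(u)-\sqrt2\lambda\norm u^2$ for $u=u(z)$. On $\gK$, both $R$ and $\norm u^2$ are $O(\tau\log n)$. Therefore
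\begin{equation}\label{eq:gap}
h(0)-\inf h=O(\lambda\tau\log n).
\end{equation}

\begin{lemma}[No early stationary point]\label{lem:large}
If $\norm{\nabla h(z)}\le\lambda/16$, then some state of depth $\tau$ has positive amplitude in $u(z)$.
\end{lemma}
\begin{proof}
Write $u=u(z)$ and $g=\nabla h(z)$. All amplitudes below are those of $u$. A block of $\omega$ is \emph{full} if $\norm{u_\beta}=s_\omega$. Every block of layer $0$ is \emph{ready}. A block with one predecessor is ready if that predecessor is full. A merge block is ready if $\beta_1,\beta_2$ are both full or $\beta_3,\beta_4$ are both full. Every ready block satisfies $\norm{\Phi_\beta(u)}^2\ge s_\omega^2/2$. A block is \emph{stuck} if it is ready but not full.

Define $v\ge0$ by $v_\beta=\Phi_\beta(u)$ on stuck blocks and $v_\beta=0$ on the others. Its root coordinate is $1$ if $s_\varnothing<1$, and $0$ otherwise. This direction is feasible at $u$, because stuck blocks have slack and larger amplitudes only relax the constraints of the children. Optimality of $u$ gives $\ip{\nabla E(z)}v\le-\lambda\ip{\nabla R(u)}v$.

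The only negative terms in the derivative of $R$ along $v$ come from the denominators $s_\omega$. Their partial derivative in $s_\omega$ is at least $-\sqrt2\ell_\omega s_\omega$, which the derivative of $\ell_\omega s_\omega^2$ outweighs. Keeping only the root term and the terms $\ip{v_\beta}{\Phi_\beta(u)}$, we get
\[
\lambda\ip{\nabla R(u)}v+\ip{Bu}v\ge\lambda\norm v^2.
\]
Solving $g=\Lambda(z-u)-Bz$ for $z$ gives
\[
Bz=\sum_{i\ge0}B(B/\Lambda)^iu+B(\Lambda I-B)^{-1}g.
\]
Every term of the series is a nonnegative vector, so $\ip{Bz}v\ge\ip{Bu}v-\norm g\norm v$. Together, these bounds give $\ip gv\le-\lambda\norm v^2+\norm g\norm v$. Hence $\norm v\le2\norm g/\lambda\le1/8$, and in particular $s_\varnothing=1$.

Let $\nu_\omega$ be the sum, over the layers of $\omega$, of the fraction of stuck blocks. Then
\[
\sum_\omega s_\omega^2\nu_\omega\le2\norm v^2\le1/32.
\]
Suppose that $\nu_\omega\le1/16$. The fraction of blocks in layer $H$ that are not full is at most $\nu_\omega$. A merge layer turns such a fraction $\theta$ into at most $(2\theta)^2+\nu_\omega$, so the fraction stays at most $2\nu_\omega$. In the final layer it is at most $5\nu_\omega$. For every value of $\nu_\omega$, the squared amplitudes of the children of $\omega$ therefore sum to at least $(1-16\nu_\omega)s_\omega^2$. Summing over the tree, the squared amplitudes at depth $\tau$ total at least $1/2$.
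\end{proof}

For a set $\gS$ of shares, let $V(\gS)$ be the span of the coordinate vectors whose labels are contained in $\gS$. A state is \emph{open} if its label is contained in $\gS$, and \emph{closed} otherwise. Call $\gS$ \emph{consistent} if $\omega$ is open whenever some $(\omega,j)$ belongs to $\gS$. Call it \emph{$j$-saturated} if it contains every share $(\omega,j)$ with $\omega$ open.

\begin{lemma}[A client reveals only its own shares]\label{lem:invariant}
Let $\gS$ be consistent and $z\in V(\gS)$. Then $u(z)\in V(\gS)$. If $\gS$ is also $j$-saturated, then $\nabla h_j(z)\in V(\gS)$.
\end{lemma}
\begin{proof}
Call a coordinate \emph{hidden} if its label is not contained in $\gS$. By consistency, all coordinates in the layers of a closed state are hidden. It suffices to show that \eqref{eq:fix} maps $\gK\cap V(\gS)$ into itself. Take $u$ in this set, put $y=z+\lambda\nabla R(u)/\Lambda$, and let $u^+$ be the projection of $y$ onto $\gK$.

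Closed states have amplitude zero in $u$, so their summands contribute nothing to $\nabla R(u)$. Next consider a hidden coordinate in a Euclidean block of an open state, that is, in layer $H$ or later. Each monomial of that state's summand that contains it also contains another hidden factor. So $y$ vanishes on these coordinates and on all blocks of closed states. Setting all of them to zero in $u^+$ preserves feasibility and does not increase the distance to $y$. By uniqueness of the projection, $u^+$ vanishes there.

It remains to treat a block $\beta$ in a copy layer $i<H$ of an open state. We have
\[
\ip x{x'}_{i+1}=\ip x{x'}_i-(a_i-a_{i+1})\Big(\sum_lx_l\Big)\Big(\sum_lx'_l\Big),
\]
with $a_i\ge a_{i+1}$, and $u\ge0$. Up to a constant, it follows that
\[
\tfrac12\norm{x-y_\beta}_i^2=\tfrac12\norm{x-y'}_i^2+\theta\sum_lx_l,
\]
where $\theta\ge0$ and $y'$ vanishes on hidden coordinates. The minimizer over $x\ge0$ satisfies
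\[
x_l=(y'_l-\mu)_+,\qquad\mu=\theta+a_i\sum_l(x_l-y'_l).
\]
If $\mu<0$, then $x_l>y'_l$ for all $l$, which forces $\mu\ge0$. So $\mu\ge0$, and $x$ vanishes on hidden coordinates. Given the amplitudes of $u^+$, the block $u^+_\beta$ is the projection of $y_\beta$ onto the intersection of the orthant with a ball centered at zero. That projection is a multiple of $x$. This proves the first claim.

Hence $\nabla E(z)\in V(\gS)$. In $B_jz$, a closed state contributes zero. An open state $\omega$ contributes only to its amplitude and to the layer-$0$ coordinate labeled $\{(\omega,j)\}$. Neither is hidden if $\gS$ is $j$-saturated.
\end{proof}

\subsection{Proof of Proposition \ref{prop:embed}}\label{sec:reduction}

\paragraph{Step 1: propagation of shares.}
Call a round \emph{live} if it is not erased. Let $\gS(j,0)$ be the smallest $j$-saturated set. Let $\gS(j,t)$ be the smallest $j$-saturated set that contains $\gS(i,t-1)$ for all $i$ with $\dist(i,j)\le1$. These sets and their unions are consistent.

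A share $(\omega,j)$ is created only at client $j$, and it spreads by at most one edge as $t$ increases by one. Let $\omega'$ be a child of $\omega$ whose last reply contains $j$. Then any share $(\omega',j')$ is created at least $\dist(j,j')$ time steps after $(\omega,j)$. Apply this along the ancestors of a state of depth $\tau$. It shows that no such state is open in $\gS_t:=\bigcup_j\gS(j,t)$ when $t<\mathrm{len}(\gG,\pi)$. Lemmas~\ref{lem:large} and~\ref{lem:invariant} then give
\begin{equation}\label{eq:span}
\norm{\nabla h(z)}>\lambda/16\qquad\text{for all }z\in V(\gS_t)\text{ and }t<\mathrm{len}(\gG,\pi).
\end{equation}

\paragraph{Step 2: making the invariance robust.}
Fix $j$. Let $V_1,V_2,\dots$ list the distinct spaces $V(\gS)$ with $\gS$ consistent and $j$-saturated, in order of nondecreasing dimension. This finite family is closed under intersection. We claim that for every $\zeta>0$ there are $\delta>0$ and a $2L_0$-smooth function $\tilde h_j$, within $\zeta$ of $h_j$ in value and in gradient, such that
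\begin{equation}\label{eq:flat}
\tilde h_j(z)=\tilde h_j(P_{V_i}z)\qquad\text{whenever }\dist(z,V_i)<\delta.
\end{equation}

Suppose inductively that $g$ is $L'$-smooth, that $\nabla g(V_l)\subseteq V_l$ for all $l$, and that $g$ satisfies \eqref{eq:flat} for $V_1,\dots,V_{i-1}$. For $i=1$ we take $g=h_j$. Write $P=P_{V_i}$ and $r=\dist(z,V_i)$, and set
\[
g^+(z)=g(z)+\chi(r)\,\big(g(Pz)-g(z)\big).
\]
Here $\chi$ is a smooth cutoff with values in $[0,1]$, equal to $1$ near zero and to $0$ for $r\ge\delta'$. Given any $\theta,\delta'>0$, we can ensure $r|\chi'|\le\theta$ and $r^2|\chi''|\le\theta$ by letting $\chi$ vary slowly in $\log r$.

Since $\nabla g(Pz)\in V_i$, the difference $g(Pz)-g(z)$ is at most $L'r^2/2$ in absolute value, and its gradient has norm at most $L'r$. Almost everywhere, the Hessian of $g^+$ is a convex combination of those of $g$ and $g\circ P$, plus terms of norm at most $3\theta L'$. Thus $g^+$ is $(1+3\theta)L'$-smooth, and it tends uniformly to $g$ in value and gradient as $\delta'\to0$. It satisfies \eqref{eq:flat} for $V_i$.

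If $V_l\supseteq V_i$ and $z\in V_l$, then $\nabla g^+(z)$ is a combination of $\nabla g(z)$, $\nabla g(Pz)$ and $z-Pz$, all of which lie in $V_l$. If $V_l\not\supseteq V_i$, then $W=V_l\cap V_i$ occurs earlier in the list. For small $\delta'$, a point $z$ within $\delta'$ of both spaces is close enough to $W$ that $g(z)=g(P_Wz)=g(Pz)$. Hence $g^+=g$ within distance $\delta'$ of $V_l$. So the induction hypothesis is preserved, with a smaller $\delta$. Taking each $\theta$ and $\delta'$ small enough proves the claim.

Choose $\zeta$ and $\delta$ common to all $j$, with $\zeta+L_0\delta\le\epsilon_0:=\lambda/64$. Put $\tilde h=\avg_j\tilde h_j$.

\paragraph{Step 3: embedding in high dimension.}
Fix a smooth nondecreasing $\varphi$ with $\varphi(s)=s$ on $[0,2]$, $\varphi'\le1$ and $\varphi\le3$. For a large $R_0$, let $\psi(x)=R_0\varphi(\norm x/R_0)\,x/\norm x$, with $\psi(0)=0$. For a linear isometry $U:\gH\to\R^d$, define
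\[
F_j(x)=\tilde h_j(U^*\psi(x))+\tfrac12(\norm x-R_0)_+^2,\qquad F=\avg_jF_j.
\]
The map $\psi$ is $1$-Lipschitz and its Jacobian is $O(1/R_0)$-Lipschitz. For large $R_0$, we have $\norm{\nabla\tilde h_j}=O(R_0)$ on the ball of radius $3R_0$. So each $F_j$ is $L_1$-smooth for an absolute constant $L_1$. By \eqref{eq:gap}, $F(0)-\inf F\le\Delta_1=O(\lambda\tau\log n)$.

Since $\gK$ is bounded and $\Lambda>\norm B$, there is a finite $C_1\ge0$ with $\ip{\nabla\tilde h(z)}z\ge-C_1$ for all $z$. For $\norm x>R_0$, the radial derivative of $F$ is therefore at least $\norm x-R_0-C_1/R_0$. Take $R_0\ge1+C_1/\epsilon_0$. If $\norm{\nabla F(x)}\le\epsilon_0$, then $\norm x\le R_0+2\epsilon_0$, and $\psi$ is the identity near $x$. Thus
\begin{equation}\label{eq:transfer}
\norm{\nabla F(x)}\le\epsilon_0\quad\Longrightarrow\quad\norm{\nabla\tilde h(U^*\psi(x))}\le3\epsilon_0 .
\end{equation}

Finally, let $f_j(x)=(L\varsigma^2/L_1)F_j(x/\varsigma)$ with $\varsigma=L_1\epsilon/(L\epsilon_0)$. These functions are $L$-smooth, and $\norm{\nabla f(x)}\le\epsilon$ exactly when $\norm{\nabla F(x/\varsigma)}\le\epsilon_0$. Their gap is at most $\Delta$ provided that $N\ge L_1\Delta_1/\epsilon_0^2=O(\Pi\tau\log n)$, which is our hypothesis. From now on we work with the $F_j$.

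\paragraph{Step 4: arbitrary algorithms.}
Draw $U$ uniformly. Fix $(\gG,\pi)$, and condition on the coins of the algorithm and of the compressor. Consider an \emph{ideal run} with modified oracles. After $t$ live rounds, the oracle of client $j$ uses $\tilde h_j\circ P_V$ in place of $\tilde h_j$, where $V=V(\gS(j,t))$.

This oracle depends on $U$ only through $U|_V$. By induction, so do the memory of client $j$ and each of its queries $x$ at that time. Given $U|_V$, the restriction of $U$ to $V^\perp$ is a uniform isometry into $(UV)^\perp$. Therefore
\[
\E\,\dist(U^*\psi(x),V)^2\le\frac{9R_0^2\dim\gH}{d-\dim\gH}.
\]
The same bound holds for the output, with $V=V(\gS_t)$.

Call the ideal run \emph{bad} if one of these distances is at least $\delta$. The number of queries is bounded independently of $d$, so the probability of a bad run tends to zero as $d\to\infty$. There are finitely many pairs $(\gG,\pi)$. For large $d$, the sum of these probabilities over all pairs is at most $1/10$. We can thus fix one $U$ for which, for every pair, the run is bad with probability at most $1/10$ over the coins.

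If the ideal run is not bad, then by \eqref{eq:flat} the ideal and real functions agree near every query, and the two runs coincide. By Markov's inequality, with probability at least $9/10$ there are fewer than $\mathrm{len}(\gG,\pi)$ live rounds among the first $\mathrm{len}(\gG,\pi)/(10\alpha)$. Suppose that both events occur and that the output succeeds. Project $U^*\psi(\hat x)$ onto $V(\gS_t)$. By \eqref{eq:transfer}, the resulting point $z$ satisfies
\[
\norm{\nabla h(z)}\le3\epsilon_0+\zeta+L_0\delta\le\lambda/16,
\]
which contradicts \eqref{eq:span}. \qed

\subsection{Proof of Theorems \ref{thm:lower} and \ref{thm:tight}}

\paragraph{Theorem \ref{thm:lower}(a).}
Use the rule that asks for $q$ clients outside the previous reply. Its prices are at most $2\sqrt q$. From any client of one reply, some client of the next is at distance at least $r^-(q)$. So $\mathrm{len}(\gG,\pi)\ge(\tau-1)r^-(q)$. Apply Proposition~\ref{prop:embed} with $\tau\asymp N/(\sqrt q\log n)$, which is at least $2$ by hypothesis.

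\paragraph{Theorem \ref{thm:lower}(b).}
Let $M\ge1$ be the least power of two with $M\ge C_2\sqrt{n/N}\log n$, for a large absolute constant $C_2$. Then $M=O(p^{-1}\log n)$. The hypotheses on $n$ and $N$ give $P=\lfloor n/(2M^3)\rfloor\ge256$. For the rule of Lemma~\ref{lem:game}, Proposition~\ref{prop:embed} permits $\tau\asymp N/(M\log n)$. Since $N\ge C_2^2n\log^2n/M^2$, we have $\tau\ge34P\ln P$ once $C_2$ is large. Lemma~\ref{lem:game} now gives
\[
\mathrm{len}(\gG,\pi)\ge\frac{cN}{M\log^3n}\,r^-\Big(\frac n{16M}\Big)\ge\frac{c\,pN}{\log^4n}\,r^-\Big(\frac{pn}{C\log n}\Big),
\]
which proves (b). \qed

\paragraph{Theorem \ref{thm:tight}.}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, we show that each of the three terms of $Q$ is at most $C\alpha\Gamma T^\star\log^5n$.

\emph{The term $D$.} In dimension one, take
\[
f_i(x)=\tfrac L2x^2+(2\epsilon s+\xi_i-\bar\xi)\,x,
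\]
where $s$ is a random sign, the $\xi_i$ are i.i.d.\ centered Gaussians, and $\bar\xi$ is their mean. The gap is $2\epsilon^2/L\le\Delta$, and a successful output determines $s$. Any $n-1$ of the linear coefficients form a nondegenerate Gaussian vector. Its laws under the two signs have total variation distance tending to zero as the variance grows.

With fewer than $D/2$ live rounds, the output node has no information from some node. Within $D/(20\alpha)$ rounds, the average success probability is therefore at most $1/2+1/10+o(1)<2/3$. Some fixed instance does no better than this average, so $\alpha T^\star\ge D/20$.

\emph{The term $\kappa N$.} Given $v\in[1,n]$, let $q$ be the largest power of two not exceeding $\min\{v,n/128\}$. Then $v/256\le q\le v$, and Lemma~\ref{lem:growth}(i) gives
\[
\frac{r^+(v)}{\sqrt v}\le768\,\Gamma\,\frac{r^-(q)}{\sqrt q}.
\]
If $N\ge C\sqrt q\log n$, apply Theorem~\ref{thm:lower}(a). Otherwise $Nr^+(v)/\sqrt v\le CD\log n$, and the bound for $D$ suffices.

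\emph{The term $pN\,r^+(pn)$.} If $N\ge Cn^{1/3}\log^2n$, apply Theorem~\ref{thm:lower}(b) together with
\[
r^+(pn)\le O(\Gamma\log n)\;r^-\big(pn/(C\log n)\big),
\]
which follows from Lemma~\ref{lem:growth}(i). Otherwise $pN\le N^{3/2}/\sqrt n=O(\log^3n)$, and the bound for $D$ again suffices. \qed

\end{document}
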